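# Inference for High Dimensional Proportional Hazards Models with Few Events: Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many events are needed to infer one hazard ratio while adjusting for $s$ unknown covariates out of $d$. For a cohort of $n$ subjects with $m$ events, and $D=s\log(dn)\le n$, the minimax length of a confidence interval is of order $m^{-1/2}+\sqrt{D/n}\,\min(1,\sqrt{D/m})$. Thus $D=o(\sqrt n)$ permits normal intervals of parametric length however slowly $m$ grows, even with fewer events than active covariates. Only bounded relative risks and a weak overlap condition are required. The real cost of having few events is computational. We give a polynomial time procedure, match its rate by a statistical query lower bound, and show that the minimax rate is unattainable in polynomial time under the planted clique hypothesis.

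## 1 Introduction

The proportional hazards model (Cox, 1972) is routinely fitted to registries and biobanks in which only a small fraction of the subjects fail. The number of events is then regarded as the effective sample size. This view underlies the rule of ten events per variable (Peduzzi et al., 1995), and it is supported by fixed dimensional theory for rare outcomes (Wang, 2020).

In high dimensions, Fang, Ning and Liu (2014) construct decorrelated tests and intervals for one coefficient. They assume $s^3\log d=o(\sqrt n)$ and a sparse decorrelation vector. Further procedures are given by Yu et al. (2021), Kong et al. (2021), Xia et al. (2023) and, using a sparse propensity model, Fan et al. (2026). These analyses work at the scale $n^{-1/2}$, which presupposes that a positive fraction of the cohort fails. In linear regression, $s\log d=O(\sqrt n)$ is necessary for intervals of parametric length unless more is known about the design (Cai and Guo, 2017; Javanmard and Montanari, 2018). One would therefore expect a survival study to need $(s\log d)^2$ events. Under eigenvalue conditions and sparsity of the decorrelation vector alone, we show that it does.

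The answer changes completely once the exposure cannot be predicted perfectly from the other covariates. Let $n$ be the cohort size, $m$ the order of the number of events, and $D=s\log(dn)$. We prove the following.

1. Intervals of length $O(m^{-1/2})$ exist if and only if $D\min(D,m)=O(n)$. The square of the sparsity is paid in subjects, and no number of events per variable is required. We use no model for the exposure or the censoring, and no eigenvalue condition.
2. For well-conditioned designs with $s\ll\min(m,\sqrt n)$, such intervals can be computed in polynomial time once $m$ exceeds
$$m^*=\max\big\{s^{1+1/q},\ (s^{2q}/n)^{1/(q-1)}\big\},\qquad q=\lfloor\log n/\log s\rfloor, \tag{1.1}$$
by an arbitrarily small power of $n$. This threshold is below $s^2$, and statistical query algorithms cannot improve it.
3. Under the planted clique hypothesis, every polynomial time estimator misses the minimax rate by a power of $n$ in part of this range.

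To our knowledge, neither the joint dependence on $(m,n)$ nor the computational gap was known.

The method balances each risk set against every relative risk that the earlier failures have not ruled out. It draws on several existing ideas. The estimating function is of the type used by Robins et al. (1992). The weights are related to risk set matching (Li et al., 2001), cardinality matching (Zubizarreta et al., 2014), and balancing over a class of outcome models (Athey et al., 2018; Hirshberg and Wager, 2021). Building each score from past data follows Shi et al. (2021). The value of a large cohort for rare outcomes is familiar when a propensity model is available (Braitman and Rosenbaum, 2002). Our lower bounds adapt techniques of Cai and Guo (2017), Feldman et al. (2017), Diakonikolas et al. (2017), Ma and Wu (2015) and Brennan and Bresler (2020).

Section 2 gives the model, Section 3 the procedure, and Section 4 the minimax theory. Section 5 treats computation, and Section 6 discusses limitations. All proofs are in the Appendix.

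## 2 Background

Write $x_\pm=\max(\pm x,0)$ and $[n]=\{1,\dots,n\}$. Positive constants $c,C$ depend only on the fixed constants in the assumptions and may change between lines. Put
$$D=s\log(dn),\qquad r(x)=\min\{1,(D/x)^{1/2}\}.$$

### 2.1 The Model and Its Risk Sets

Each subject has time-fixed covariates $X=(A,Z^T)^T$, with exposure $A\in[-1,1]$ and $Z\in\mathbb R^d$. Failure and censoring are independent given $X$, and follow-up ends at time 1. The hazard is
$$\lambda_0(t)\exp(\alpha^*A+\theta^{*T}Z),\qquad \beta^*=(\alpha^*,\theta^{*T})^T .$$
We observe $n\ge3$ independent copies of $(X,W,\Delta)$, where $W$ is the follow-up time and $\Delta$ the failure indicator. Let $Y(t)=\mathbf 1\{W\ge t\}$.

Let $M$ be the number of failures. The $k$th failure occurs at time $t_k$ to subject $i_k$, and its risk set is $R_k=\{i:W_i\ge t_k\}$. Set $t_k=\infty$ for $k>M$. Let $\mathcal G_k$ be generated by all covariates, $t_k$, and the history strictly before $t_k$. On $\{k\le M\}$ we have (Cox, 1975)
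$$\mathbb P(i_k=i\mid\mathcal G_k)=p_{ki}(\beta^*),\qquad p_{ki}(\beta)=\frac{e^{X_i^T\beta}}{\sum_{j\in R_k}e^{X_j^T\beta}},\quad i\in R_k. \tag{2.1}$$
For $f\in\mathbb R^n$, write $\langle f\rangle_k=n^{-1}\sum_{i\in R_k}f_i$ and $\|f\|_{R_k}=\langle f^2\rangle_k^{1/2}$. Operations inside these brackets are taken subject by subject.

### 2.2 Assumptions

Fix constants $B\ge3$ and $0<c_0\le1/20$.

**Assumption 2.1.** $\|\theta^*\|_0\le s$, $|\alpha^*|\le B$, and $|\theta^{*T}Z|\le B$ almost surely.

**Assumption 2.2** (Overlap). With $\mu_\pm(t,Z)=\mathbb E\{Y(t)A_\pm\mid Z\}$, we have $\mathbb E\min\{\mu_+(1,Z),\mu_-(1,Z)\}\ge c_0$.

The boundedness in Assumption 2.1 corresponds to Assumption 4.1 of Fang et al. (2014). For $A=\pm1$, Assumption 2.2 says that the exposure of the survivors cannot be classified from $Z$ with vanishing error. It allows propensities equal to zero or one on most of the population. For a continuous exposure, zero is a reference level chosen by the analyst.

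Let $\mathcal P$ be the set of laws satisfying both assumptions and $m\le n\mathbb P(\Delta=1)\le2m$, where $m\ge1$. Let $\mathcal P_{\rm reg}$ be the subset that also satisfies the following condition.

**Assumption 2.3.** $\mathbb E\exp\{(u^TZ)^2/B^2\}\le2$ for all unit vectors $u$, and $\operatorname{Cov}\{X\mid Y(1)=1\}\succeq c_0I$.

Results that use Assumption 2.3 are stated under the scaling
$$s=\lfloor n^{\gamma_1}\rfloor,\quad m=n^{\gamma_2},\quad d=\lceil n^{\gamma_3}\rceil,\qquad 0<\gamma_1<1/2,\quad \gamma_1<\gamma_2<1\le\gamma_3. \tag{2.2}$$

## 3 Balanced Tests and Confidence Intervals

### 3.1 Balanced Score

For $\mathcal G_k$-measurable weights $\omega_k\in[0,1]^{R_k}$, define $\xi_k(a)=\omega_{k,i_k}A_{i_k}e^{-aA_{i_k}}$. By (2.1),
$$\mathbb E\{\xi_k(\alpha^*)\mid\mathcal G_k\}=\langle\omega_kAe^{\theta^{*T}Z}\rangle_k\big/\langle e^{X^T\beta^*}\rangle_k. \tag{3.1}$$
The numerator is an average over the whole risk set. We choose the weights to make it small for every plausible value of $\theta^*$.

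Let $\ell_k(\beta)=\sum_{j<k}\log p_{j,i_j}(\beta)$ be the log partial likelihood of the earlier failures. Define
$$\mathcal B=\{\beta:|\alpha|\le B,\ \|\theta\|_0\le s,\ \max_i|\theta^TZ_i|\le B\},\qquad \mathcal C_k=\{\beta\in\mathcal B:\ell_k(\beta)\ge\sup_{\mathcal B}\ell_k-K_1D\}.$$
We take $\omega_k$ to be the minimum norm solution of
$$\max_{\omega\in[0,1]^{R_k}}\langle\omega|A|\rangle_k\quad\text{subject to}\quad|\langle\omega Ae^{\theta^TZ}\rangle_k|\le K_2\,r(n)r(k)\ \text{ for all }(\alpha,\theta)\in\mathcal C_k. \tag{3.2}$$
Here $K_1$ and then $K_2$ are sufficiently large constants. The estimator is
$$\widehat\alpha=\operatorname*{argmin}_{|a|\le B+1}\sum_{k\le M}\omega_{k,i_k}e^{-aA_{i_k}}. \tag{3.3}$$
For $A=\pm1$ it is, up to truncation, half the log ratio of the weighted event counts in the two groups.

### 3.2 Wald Test and Confidence Interval

Define
$$U_k(a)=\sum_{j\le k}\xi_j(a),\qquad V_k(a)=\sum_{j\le k}\xi_j(a)^2,\qquad J_k(a)=-U_k'(a).$$
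Because the weights are adaptive, $V_M/M$ need not converge. We therefore stop when a prescribed amount of information has accrued. Let $c_1=e^{-6B-2}c_0^2/8$, and let $\nu$ be the first $k$ with $V_k(\widehat\alpha)\ge c_1M$, or $M$ if there is none. Set
$$\widetilde\alpha=\widehat\alpha+\frac{U_\nu(\widehat\alpha)}{J_\nu(\widehat\alpha)},\qquad\widehat\sigma=\frac{V_\nu(\widehat\alpha)^{1/2}}{J_\nu(\widehat\alpha)}. \tag{3.4}$$
The level $1-\eta$ interval is $\widetilde\alpha\pm\Phi^{-1}(1-\eta/2)\widehat\sigma$, and the test rejects the values outside it.

## 4 Asymptotic Properties

Let $\varepsilon_{\rm stat}=m^{-1/2}+r(n)r(m)$. Our first result holds for all $n,m,s,d$.

**Theorem 4.1.** $\sup_{\mathcal P}\mathbb E|\widehat\alpha-\alpha^*|\le C\varepsilon_{\rm stat}$.

The next theorem justifies the normal approximation.

**Theorem 4.2.** Suppose $m\to\infty$ and $D\min(D,m)=o(n)$. Along every sequence of laws in $\mathcal P$,
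$$(\widetilde\alpha-\alpha^*)/\widehat\sigma\xrightarrow{d}N(0,1),\qquad\mathbb P(c\le\sqrt m\,\widehat\sigma\le C)\to1 .$$

In particular, $D=o(\sqrt n)$ suffices for every $m\to\infty$. No procedure improves on the rate in Theorem 4.1.

**Theorem 4.3.** Suppose $m\le n/20$ and $d\ge\max(n,s^{2+\epsilon})$ for a fixed $\epsilon>0$. Every estimator has maximal expected absolute error at least $c\,\varepsilon_{\rm stat}$ on $\mathcal P$. Every interval with coverage at least $3/4$ throughout $\mathcal P$ has maximal expected length at least $c\,\varepsilon_{\rm stat}$.

Markov's inequality turns Theorem 4.1 into an interval, which gives the exact boundary.

**Corollary 4.4.** Under the conditions of Theorem 4.3, let $m\to\infty$ and fix $\eta\le1/4$. Intervals with coverage $1-\eta$ and expected length $O(m^{-1/2})$ on $\mathcal P$ exist if and only if $D\min(D,m)=O(n)$.

The product $r(n)r(m)$ has a direct meaning. The events cannot rule out an effect of size $r(m)$ on the hazard, and the cohort cannot rule out an association of size $r(n)$ with the exposure. Confounding requires both.

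Overlap cannot be replaced by the usual conditions on the information matrix $H$. Let $w^*=H_{\theta\theta}^{-1}H_{\theta\alpha}$ be the decorrelation vector of Fang et al. (2014).

**Proposition 4.5.** In the definition of $\mathcal P_{\rm reg}$, replace Assumption 2.2 by $\mathbb P\{Y(1)=1\}\ge c_0$ and $\|w^*\|_0\le s$. Under (2.2), the minimax risk over the resulting class is at least $cD/m$ for large $n$.

Under those conditions, the parametric rate thus requires at least order $D^2$ events.

## 5 Inference in Polynomial Time

Program (3.2) searches over sparse supports. We now ask what can be achieved without such a search. Assume (2.2), let $q=\lfloor1/\gamma_1\rfloor\ge2$, and put
$$\varepsilon_{\rm comp}=n^{-1/2}(s^2/m)^{q/2}+(s/m)^{(q+1)/2}.$$
Then $\varepsilon_{\rm comp}=O(m^{-1/2})$ exactly when $m^*=O(m)$, with $m^*$ as in (1.1). For example, $n=s^3$ gives $m^*=s^{3/2}$, and $n=s^4$ gives $m^*=s^{4/3}$.

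Split the cohort in half. Suppose the first half has $M_1$ failures and log partial likelihood $\ell$. On it, compute the constrained Lasso
$$\widehat\beta=\operatorname{argmin}\big\{-\ell(\beta)/M_1+\lambda\|\beta\|_1:\max_i|X_i^T\beta|\le2B\big\},\qquad\lambda=K_3\log n/\sqrt{M_1}.$$
Let $\widehat\theta$ be its nuisance part and $f_0=e^{\widehat\theta^TZ}$. On the second half, replace the constraints in (3.2) by
$$\langle\omega Af_0\rangle_k=0,\qquad|\langle\omega Af\rangle_k|\le K_4\sqrt{\tfrac{\log n}n}\,\|f\|_{R_k}\ \text{ for all } f=f_0Z_{j_1}\cdots Z_{j_l},\ 1\le l\le q. \tag{5.1}$$
Here $j_1,\dots,j_l$ index coordinates of $Z$, and $K_3,K_4$ are large constants. This is a linear program with $O(d^q)$ constraints. Decorrelation is analogous to the case $q=1$.

**Theorem 5.2.** With these weights, $\sup_{\mathcal P_{\rm reg}}\mathbb E|\widehat\alpha-\alpha^*|\le Cm^{-1/2}+C\varepsilon_{\rm comp}(\log n)^C$. If $m\ge n^\epsilon m^*$ for some $\epsilon>0$, the conclusions of Theorem 4.2 hold on $\mathcal P_{\rm reg}$.

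A statistical query algorithm adaptively submits functions $\phi(X,W,\Delta)\in[0,1]$. For each one it receives $\pi=\mathbb E\phi$ up to an error of at most $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$, the accuracy of a cohort average (Feldman et al., 2017). In this model the term $\varepsilon_{\rm comp}$ is unavoidable.

**Theorem 5.3.** For every $C_1$ there is $c>0$ such that the following holds for large $n$. Every randomized algorithm making at most $n^{C_1}$ queries has error at least $c\,\varepsilon_{\rm comp}$ with probability at least $1/3$, for some law in $\mathcal P_{\rm reg}$ and some valid answers.

For general algorithms we use the planted clique hypothesis (see Berthet and Rigollet, 2013). It states that if $K\le N^{1/2-\epsilon}$, no randomized polynomial time test distinguishes the random graph $G(N,1/2)$ from the same graph with a planted $K$-clique, with errors vanishing along any sequence $N\to\infty$. As is customary, algorithms may use real arithmetic and sample Gaussian variables.

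**Theorem 5.4.** Under the planted clique hypothesis, every polynomial time estimator $\check\alpha$ satisfies
$$\liminf_{n\to\infty}\ \frac{n^2m\log^4n}{s^5}\ \sup_{\mathcal P_{\rm reg}}\mathbb E|\check\alpha-\alpha^*|>0 .$$

**Remark 5.5.** Throughout (2.2), Theorem 4.1 gives the rate $m^{-1/2}$. For $s=n^{0.49}$ and $m=n^{0.6}$ this is $n^{-0.3}$, whereas Theorem 5.4 gives $n^{-0.15}$ up to logarithms. As $\gamma_1\uparrow1/2$, the exponents of $\varepsilon_{\rm comp}$ and of the bound in Theorem 5.4 both approach that of $s/m$.

## 6 Discussion

Under overlap, the events determine the standard error of a hazard ratio, while a cohort of size $n\gg D^2$ removes the confounding. An events-per-variable requirement then arises only from limits on computation.

The results concern rates. We have not optimized the asymptotic variance or studied finite samples. We treat $s$, $B$ and $c_0$ as known and the covariates as fixed in time. Theorem 5.3 restricts the model of computation, and Theorem 5.4 rests on a conjecture. A reduction that yields the full rate $\varepsilon_{\rm comp}$ remains open.

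## A Proofs in Section 4

We begin with a lemma that converts balance into inference.

**Lemma A.1.** Let Assumption 2.1 hold, let $\omega_k\in[0,1]^{R_k}$ be $\mathcal G_k$-measurable, and let $\bar m=\mathbb EM$. Suppose that on an event $\mathcal E$,
$$\min_{k\le M}\langle\omega_k|A|\rangle_k\ge c_0/2,\qquad\sum_{k\le M}|\langle\omega_kAe^{\theta^{*T}Z}\rangle_k|\le\bar m\varepsilon .$$
Then $\mathbb E|\widehat\alpha-\alpha^*|\le C\{\bar m^{-1/2}+\varepsilon+\mathbb P(\mathcal E^c)\}$. If also $\bar m\to\infty$, $\mathbb P(\mathcal E)\to1$ and $\bar m^{1/2}\varepsilon\to0$, the conclusions of Theorem 4.2 hold with $\bar m$ in place of $m$.

*Proof.* We may assume $\bar m\ge1$. Let $b_k$ be the conditional mean in (3.1), and $\zeta_k=\xi_k(\alpha^*)-b_k$. These are bounded martingale differences, so $\mathbb E(\sum_{k\le M}\zeta_k)^2\le C\bar m$. On $\mathcal E$ we have $|R_k|\ge c_0n/2$, and hence $\sum_{k\le M}|b_k|\le C\bar m\varepsilon$.

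Let $G=\sum_{k\le M}(\omega_{k,i_k}A_{i_k})^2$. Since $p_{ki}(\beta^*)\ge e^{-4B}/n$, on $\mathcal E$ each term has conditional mean at least
$$e^{-4B}\langle\omega_k^2A^2\rangle_k\ge e^{-4B}c_0^2/4.$$
Both $M-\bar m$ and the compensated version of $G$ have second moment at most $\bar m$. By Chebyshev's inequality, after removing an event of probability $C/\bar m$ from $\mathcal E$, we have $M\ge\bar m/2$ and $G\ge e^{-4B}c_0^2M/8$. Therefore, for $|a|\le B+1$ and $k\le M$,
$$V_M(a)\ge c_1M,\qquad e^{-B-1}V_k(a)\le J_k(a)\le e^{B+1}M. \tag{A.1}$$
The objective in (3.3) has derivative $-U_M$ and second derivative $J_M$. Strong convexity gives $|\widehat\alpha-\alpha^*|\le C|U_M(\alpha^*)|/\bar m$, which proves the first claim.

For the second claim, $\widehat\alpha-\alpha^*=O_{\mathbb P}(\bar m^{-1/2})$ and $M/\bar m\to1$ in probability. With probability tending to one, $V_\nu(\widehat\alpha)=c_1M+O(1)$. It follows that $\sum_{k\le\nu}\zeta_k^2=c_1\bar m\{1+o_{\mathbb P}(1)\}$.

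Extend $(\zeta_k)$ beyond $M$ by independent random signs, and define the stopping times $\tau(x)=\min\{k:\sum_{j\le k}\zeta_j^2\ge x\bar m\}$. A martingale array whose increments vanish uniformly and whose sum of squares tends to one is asymptotically standard normal (McLeish, 1974). Thus $(c_1\bar m)^{-1/2}\sum_{k\le\tau(c_1)}\zeta_k\xrightarrow{d}N(0,1)$.

For small $\delta>0$, we have $\tau(c_1-\delta)\le\nu\le\tau(c_1+\delta)$ with probability tending to one. By Doob's inequality, the oscillation of the martingale over this range has second moment at most $C(\delta\bar m+1)$. Letting $\delta\downarrow0$ gives $U_\nu(\alpha^*)/V_\nu(\widehat\alpha)^{1/2}\xrightarrow{d}N(0,1)$.

Finally, $|J_\nu'|\le J_\nu$, so Taylor expansion gives
$$\widetilde\alpha-\alpha^*=U_\nu(\alpha^*)/J_\nu(\widehat\alpha)+O(|\widehat\alpha-\alpha^*|^2).$$
By (A.1), $\widehat\sigma$ is of order $\bar m^{-1/2}$. ∎

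*Proof of Theorems 4.1 and 4.2.* If $D>cn$, then $\varepsilon_{\rm stat}\ge c$ and Theorem 4.1 is trivial. Assume $D\le cn$.

Apply Lemma C.2 to the family consisting of $f_0=e^{\theta^{*T}Z}$ and the vectors
$$f_{\theta,z}=(\theta-\theta^*)^TZ-z,\qquad f'_{\theta,z}=e^{\theta^TZ}-e^zf_0.$$
Here $\theta$ ranges over the net described in Appendix C, and $z$ over a $1/n$-grid of $[-4B,4B]$. The family has at most $e^{CD}$ members. For each $k\le M$ we obtain weights $\omega$ with $\langle\omega|A|\rangle_k\ge c_0/2$, $\langle\omega Af_0\rangle_k=0$ and
$$|\langle\omega Af\rangle_k|\le Cr(n)\|f\|_{R_k}+C/n. \tag{A.2}$$
By approximation, (A.2) holds for $f_{\theta,z}$ and $f'_{\theta,z}$ for all $\beta\in\mathcal B$ and $|z|\le4B$.

We show that $\omega$ is feasible in (3.2). Take $\beta\in\mathcal C_k$, and let $z$ be as in Lemma C.1. Then
$$(\alpha-\alpha^*)\langle\omega A^2\rangle_k=\langle\omega A\{X^T(\beta-\beta^*)-z\}\rangle_k-\langle\omega Af_{\theta,z}\rangle_k .$$
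Since $\langle\omega A^2\rangle_k\ge c_0^2/4$ and $r(n)\le r(k)$, this gives $|\alpha-\alpha^*|\le Cr(k)$. Hence $\|f_{\theta,z}\|_{R_k}\le Cr(k)$. The exponential is Lipschitz on bounded sets, so also $\|f'_{\theta,z}\|_{R_k}\le Cr(k)$. Using $1/n\le r(n)r(k)$,
$$|\langle\omega Ae^{\theta^TZ}\rangle_k|=|\langle\omega Af'_{\theta,z}\rangle_k|\le Cr(n)r(k).$$

Thus $\omega$ is feasible for large $K_2$, and the maximizer satisfies $\langle\omega_k|A|\rangle_k\ge c_0/2$. Moreover $\beta^*\in\mathcal C_k$, so when $M\le4m$,
$$\sum_{k\le M}|\langle\omega_kAe^{\theta^{*T}Z}\rangle_k|\le K_2r(n)\sum_{k\le4m}r(k)\le8K_2m\,r(n)r(m).$$
The excluded events have probability at most $C/m$. Both theorems follow from Lemma A.1 with $\varepsilon=Cr(n)r(m)$. ∎

**A submodel.** All lower bounds use $A=\pm1$ and $\rho=2m/n\le1/10$. Choose a law for $X$ and a function $g(X)\propto e^{\alpha A+\theta^TZ}$ with $\mathbb Eg=1$. Let the failure hazard be $\rho g(X)$ and the censoring hazard be $1-\rho g(X)$. Equivalently,
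$$W\sim\min\{\operatorname{Exp}(1),1\}\text{ independently of }X,\qquad\mathbb P(\Delta=1\mid X,W)=\rho g(X)\mathbf 1\{W<1\}. \tag{A.3}$$
The expected number of events is $2m(1-e^{-1})$, which lies in $(m,2m)$.

Arrange the coordinates of $Z$ in $s$ blocks of size $p=\lfloor d/s\rfloor$, with any remainder unused. A vector $v\in[p]^s$ selects one coordinate from each block, giving a set $S_v$. Put $I(v,v')=S_v\cap S_{v'}$. For measures $P_v$ with densities $L_v$ relative to $P_0$, write $\chi(v,v')=\mathbb E_0(L_v-1)(L_{v'}-1)$.

**Hidden confounders.** Fix a law $\mathbb Q$ for $Z$. Under $P_v$, let $\mathbb E(A\mid Z)=\psi_v(Z)$ and $g=g_v(Z)\propto e^{\theta_v^TZ}$, so that $\alpha=0$. We require $|\psi_v|\le1/2$ and $\mathbb Q\psi_v=0$, and that $b=\mathbb Q(\psi_vg_v)>0$ be the same for all $v$.

Under $P_0$, let $A$ be a fair sign independent of $Z$, and let $g=1+bA$. Then $\alpha=\operatorname{artanh}b\ge b$. Both laws satisfy $\mu_\pm(1,Z)\ge e^{-1}/4>c_0$. With $e_v=g_v-1+A(\psi_vg_v-b)$, direct calculation gives
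$$L_v-1=\begin{cases}A\psi_v,&W=1,\\ e_v/(1+bA),&\Delta=1,\\ (A\psi_v-\rho e_v)/(1-\rho-\rho bA),&W<1,\ \Delta=0.\end{cases} \tag{A.4}$$
Under $P_0$, $Z$ is independent of $(A,W,\Delta)$, and the middle case has probability at most $\rho$.

*Proof of Theorem 4.3.* Under $\mathbb Q$, choose one block uniformly, fill it with independent signs, and set the other coordinates to zero. Then $u_v=\sum_{j\in S_v}Z_j$ is a fair sign, and $\mathbb Q(u_vu_{v'})=|I(v,v')|/s$. Take
$$\psi_v=\kappa u_v,\qquad g_v=1+\delta u_v,\qquad\kappa=c\,r(n),\qquad\delta=c\,r(m).$$
Then $\theta_v=\operatorname{artanh}(\delta)\mathbf 1_{S_v}$, $b=\kappa\delta$, and all the laws belong to $\mathcal P$. Each line of (A.4) is a multiple of $u_v$, so
$$0\le\chi(v,v')\le C(\kappa^2+\rho\delta^2)|I(v,v')|/s\le Cc^2|I(v,v')|\log(dn)/n .$$
For small $c$, Lemma C.3 shows that $P_0^n$ is within total variation $1/6$ of the average of the $P_v^n$.

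Le Cam's two-point argument gives risk at least $cb$. An interval with coverage $3/4$ contains both values of $\alpha$ with $P_0^n$-probability at least $1/3$, so its expected length is at least $b/3$.

For the term $m^{-1/2}$, take $A$ fair and independent of $Z$, and compare $g=1$ with $g=1+cm^{-1/2}A$. Their chi-squared divergence is at most $Cc^2/n$ per subject, and the same argument applies. ∎

*Proof of Proposition 4.5.* Let $A$ be fair and $Z=(3+A)x/4$, where $x$ is an independent vector of fair signs. Under $P_0$ take $g=1$. Under $P_v$ take
$$\theta_v=\delta\mathbf 1_{S_v},\qquad\delta^2=c\log(dn)/m,\qquad g_v=e^{\theta_v^TZ}/\mathbb E(e^{\theta_v^TZ}\mid A).$$
Then $\alpha=-\frac s2\log\{\cosh\delta/\cosh(\delta/2)\}$, whose magnitude is of order $D/m$. Define
$$y=\mathbf 1\{W<1\}(\Delta-\rho)/(1-\rho). \tag{A.5}$$
We have $L_v-1=y(g_v-1)$. Since $s\delta^2\to0$,
$$0\le\chi(v,v')\le C\rho\{(1+\delta^2)^{|I(v,v')|}-1\}\le C\rho\delta^2|I(v,v')|.$$
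Lemmas C.3 and C.4 and Le Cam's argument give the bound.

The trimmed laws of Lemma C.4 are invariant under a sign change of any coordinate outside $S_v$. Hence $H$ is block diagonal and $w^*$ is supported on $S_v$. Under $P_0$, $w^*=0$. ∎

## B Proofs in Section 5

*Proof of Theorem 5.2.* We first analyze the Lasso, adapting the argument of Huang et al. (2013) to few events. With probability $1-C/m$, the following hold on the first half.

- $M_1\ge m/4$, and all covariates are at most $C\sqrt{\log n}$ in magnitude.
- $\|\nabla\ell(\beta^*)\|_\infty/M_1\le\lambda/2$. This follows from (2.1), Azuma's inequality, and a union bound over coordinates and values of $M_1$.
- At least $c_0n/2$ subjects have $Y_i(1)=1$. By Bernstein's inequality, their sample covariance $\widehat\Sigma$ is entrywise within $C\sqrt{\log n/n}$ of $\operatorname{Cov}\{X\mid Y(1)=1\}$.

Every risk set contains these survivors, and $p_{ki}(\beta)\ge e^{-4B}/n$ on the constraint set. Thus $-\nabla^2\ell/M_1\succeq c\widehat\Sigma$ there. With $h=\widehat\beta-\beta^*$ and $S$ the support of $\beta^*$, optimality gives
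$$c\,h^T\widehat\Sigma h\le\tfrac32\lambda\|h_S\|_1-\tfrac12\lambda\|h_{S^c}\|_1 .$$
Hence $\|h\|_1\le4\sqrt{s+1}\,\|h\|_2$. Since $s\sqrt{\log n/n}\to0$, it follows that $h^T\widehat\Sigma h\ge c_0\|h\|_2^2/2$. Therefore $\|h\|_2\le C\sqrt s\,\lambda$ and $\|h\|_1\le Cs\lambda$.

Now condition on the first half. With probability $1-C/n$, the covariates of the second half are at most $C\sqrt{\log n}$ in magnitude, and
$$\max_i|(\widehat\theta-\theta^*)^TZ_i|\le C\|h\|_2\sqrt{\log n}\le1.$$
Lemma C.2, applied to the vectors in (5.1), shows that the optimal weights have $\langle\omega_k|A|\rangle_k\ge c_0/2$.

Expand $e^{\theta^{*T}Z}=f_0e^{(\theta^*-\widehat\theta)^TZ}$ to order $q$. The coefficients of the monomials of degree $l$ have absolute sum at most $\|h\|_1^l$. By (5.1),
$$|\langle\omega_kAe^{\theta^{*T}Z}\rangle_k|\le C(\log n)^C\Big\{n^{-1/2}\sum_{l=1}^q\|h\|_1^l+\|h\|_2^{q+1}\Big\}\le C(\log n)^C(n^{-1/2}+\varepsilon_{\rm comp}).$$
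Because $\gamma_2<1$, we have $(\log n)^Cn^{-1/2}=o(m^{-1/2})$. Also $M\le4m$ outside an event of probability $C/m$. Lemma A.1 completes the proof. ∎

*Proof of Theorem 5.3.* Fix $k\in\{q,q+1\}$. Discarding fewer than $2k$ blocks, assume $s=ks_0$ with $s_0$ odd, and divide the blocks into $k$ groups of size $s_0$. Use the hidden confounder construction with $\mathbb Q$ uniform on $\{\pm1\}^d$. Let $\operatorname{Maj}_l$ be the majority of the coordinates of $S_v$ in group $l$. Put
$$\psi_v=\kappa\prod_{l=1}^k\operatorname{Maj}_l,\qquad g_v=\prod_{j\in S_v}(1+\delta Z_j),\qquad\kappa=c_2\min\{1,(s^k/n)^{1/2}\},\qquad\delta=c_2m^{-1/2},$$
where $c_2$ is a small constant. By Lemma C.4, the trimmed laws $P_v'$ belong to $\mathcal P_{\rm reg}$.

*Separation.* Under $g_v\,d\mathbb Q$, the selected coordinates are independent with mean $\delta$. A given coordinate decides its majority with probability
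$$\binom{s_0-1}{(s_0-1)/2}\Big(\frac{1-\delta^2}4\Big)^{(s_0-1)/2}\asymp s^{-1/2}.$$
The derivative of $\mathbb E\operatorname{Maj}_l$ in $\delta$ is $s_0$ times this probability. So $\mathbb E\operatorname{Maj}_l\asymp\delta\sqrt s$ and $b\asymp\kappa(\delta\sqrt s)^k$. The two choices of $k$ give the two terms of $\varepsilon_{\rm comp}$. Take the choice with the larger term.

*Correlations.* Write $Z_T=\prod_{j\in T}Z_j$. Let $T$ be a nonempty set of selected coordinates in group $l$. Splitting according to whether one fixed coordinate of $T$ is decisive gives
$$|\mathbb E\operatorname{Maj}_lZ_T|\le Cs^{-1/2}+\delta\le Cs^{-1/2}.$$
A nonempty $T\subset S_v$ either meets all groups, or meets one group and misses another. Multiplying over groups, and setting $\delta=0$ for the second bound, we obtain
$$|\mathbb Q(\psi_vg_vZ_T)|\le C(\kappa s^{-k/2}+\delta),\qquad|\mathbb Q(\psi_vZ_T)|\le C\kappa s^{-k/2},\qquad|\mathbb Q(g_vZ_T)|\le\delta .$$
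Expand (A.4) in the orthonormal basis $(Z_T)$. Only nonempty $T\subset I(v,v')$ contribute to $\chi(v,v')$. If $|I(v,v')|\le L$, then
$$|\chi(v,v')|\le C2^L(\kappa^2s^{-k}+\rho\delta^2)\le C2^Lc_2^2/n.$$
Also $\chi(v,v)\le C$, because $\mathbb Qg_v^2=(1+\delta^2)^s\le2$.

For each $v$, at most a fraction $(s/p)^{L+1}$ of the $v'$ have $|I(v,v')|>L$. Since $p/s\ge n^{1-2\gamma_1}/2$, greedy selection with a large constant $L$ gives $n^{C_1+2}$ vectors whose pairwise intersections have size at most $L$. Choose $c_2$ so that $|\chi(v,v')|\le1/(8n)$ for these pairs.

*Queries.* Let $\pi_0=\mathbb E_0\phi$, and let $\pi_v$ be the mean of $\phi$ under $P_v'$. Suppose $\pi_0$ is not a valid answer under $P_v'$. Then $x=|\pi_v-\pi_0|$ satisfies $x>1/n$ and $nx^2>\pi_v(1-\pi_v)$, so
$$\operatorname{Var}_0\phi\le\pi_v(1-\pi_v)+x<2nx^2.$$
As $\|P_v-P_v'\|=o(n^{-2})$, this implies $|\mathbb E_0(L_v-1)(\phi-\pi_0)|>\frac12(\operatorname{Var}_0\phi/n)^{1/2}$.

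If this happens for $N$ of the selected vectors, the Cauchy–Schwarz inequality gives, for suitable signs,
$$\frac{N^2}{4n}\le\mathbb E_0\Big\{\sum_v\pm(L_v-1)\Big\}^2\le CN+\frac{N^2}{8n}.$$
Hence $N\le Cn$.

Let the oracle answer $\pi_0$ whenever that is valid. For each value of the algorithm's random seed, the output under $P_v'$ equals the output under $P_0$ for all but a fraction $C/n$ of the selected $v$. No output is at distance less than $b/2$ from both $0$ and $\operatorname{artanh}b$. Averaging over the seed and $v$ proves the claim. ∎

*Proof of Theorem 5.4.* We map a graph on $2n$ vertices, which may contain a planted $s$-clique, to a cohort.

*Step 1: a Gaussian matrix.* Take the $n\times n$ block of edges between the two halves of the vertex set. Let $u=1/\log n$, and let $\varphi$ be the standard normal density. Replace each edge by an $N(u,1)$ variable, and each non-edge by a draw from the density proportional to $\{2\varphi(x)-\varphi(x-u)\}_+$. The discarded negative part has mass at most $\mathbb P\{N(u,1)>(\log2)/u\}$, which is smaller than any power of $n$.

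Up to $o(1)$ in total variation, the result is
$$G=u\mathbf 1_T\mathbf 1_S^T+\Xi_1.$$
Here $\Xi_1$ has independent $N(0,1)$ entries, and $T,S$ are the two parts of the clique, both empty under the null.

Put $\kappa=u^2|S||T|/(36n)$ and $\bar\kappa=u^2s^2/(144n)$. Under the alternative, $|S|+|T|=s$ and $|S|=s/2+O_{\mathbb P}(\sqrt s)$. We may therefore condition on sets with $|S|,|T|\ge s/3$ and $|\kappa-\bar\kappa|\le\bar\kappa s^{-1/2}$.

*Step 2: a cohort.* Generate $(A_i,W_i,\Delta_i)$ from (A.3), with $A$ fair and $g=1$. Let $y_i$ be as in (A.5), and let $\gamma_{ij}$ be independent $N(0,1)$ variables. Define
$$a_i=y_i(1+\bar\kappa\mathbf 1\{A_i=1\}),\qquad\Gamma_{ij}=\frac{\mathbf 1\{A_i=1\}\gamma_{ij}+a_i/\sqrt m}{6\sqrt n}.$$
With probability tending to one, $\|(\gamma_{ij})\|_{\rm op}\le3\sqrt n$ and $\|a\|_2\le3\sqrt m$, so $\|\Gamma\|_{\rm op}\le1$.

Let the $Z_i$ be the rows of $\Gamma G+(I-\Gamma\Gamma^T)^{1/2}\Xi_2$, where $\Xi_2$ is a fresh standard Gaussian matrix. Pad them to dimension $d$ with independent $N(0,1)$ coordinates. Given $\Gamma$, the total noise has independent $N(0,1)$ entries.

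Under the null, the cohort is therefore within $o(1)$ of a sample from a law in $\mathcal P_{\rm reg}$ with $\beta^*=0$. Under the alternative, it is within $o(1)$ of an independent sample with $Z\mid(A,W,\Delta)\sim N(a\theta,\Sigma_A)$, where
$$\theta=\frac{u|T|}{6\sqrt{nm}}\mathbf 1_S,\qquad\Sigma_{-1}=I,\qquad\Sigma_1=I+\kappa\frac{\mathbf 1_S\mathbf 1_S^T}{|S|},\qquad\|\theta\|_2^2=\frac{\kappa|T|}m .$$

*Step 3: comparison with a Cox model.* Consider (A.3) with $A$ fair, $Z\mid A\sim N(0,\Sigma_A)$, and $g=\exp(\theta^TZ-\sigma_A^2/2)$, where $\sigma_A^2=\theta^T\Sigma_A\theta$. Its exposure coefficient is
$$\alpha=-\kappa\|\theta\|_2^2/4,\qquad|\alpha|\asymp s^5/(n^2m\log^4n).$$
It gives $(A,W,\Delta)$ the same law as in Step 2. Given these variables, $Z$ has density $1+y(g-1)$ relative to $N(0,\Sigma_A)$. The chi-squared divergence of this conditional measure from $N(y\Sigma_A\theta,\Sigma_A)$ equals
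$$(1-y)^2e^{y^2\sigma_A^2}+2y(1-y)e^{-y(1-y)\sigma_A^2}+y^2e^{(1-y)^2\sigma_A^2}-1 .$$
This vanishes for $y\in\{0,1\}$. For $y=-\rho/(1-\rho)$, the terms linear in $\sigma_A^2$ cancel, leaving $O(\rho^2\|\theta\|_2^4)$. The sum over the cohort is $O(\kappa^2s^2/n)=o(1)$.

Next, $y\Sigma_A\theta-a\theta=y(\kappa-\bar\kappa)\mathbf 1\{A=1\}\theta$. This change of means has total Kullback–Leibler divergence at most $Cm(\kappa-\bar\kappa)^2\|\theta\|_2^2\le C\bar\kappa^3=o(1)$.

Since $\kappa\to0$, the overlap in Assumption 2.2 tends to $e^{-1}/2$. By Lemma C.4, the cohort is within $o(1)$ of a sample from a law in $\mathcal P_{\rm reg}$ with the value of $\alpha$ above. If the liminf in the theorem were zero, thresholding $|\check\alpha|$ would detect the clique with vanishing errors along a subsequence. ∎

## C Technical Lemmas

As $\beta$ ranges over $\mathcal B$, the vectors $(\theta^TZ_i)_{i\le n}$ fill at most $d^s$ sup-norm balls of radius $B$, each in a subspace of dimension at most $s$. By the volume bound, they have a $1/n$-net of size $e^{CD}$ that depends only on $Z_1,\dots,Z_n$. Adding a $1/n$-grid for $\alpha$ gives a net of $\mathcal B$ of size $e^{CD}$.

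**Lemma C.1.** Under Assumption 2.1, the following holds with probability at least $1-1/n$. For every $k\le M$, we have $\beta^*\in\mathcal C_k$, and each $\beta\in\mathcal C_k$ satisfies $\|X^T(\beta-\beta^*)-z\|_{R_k}\le Cr(k)$ for some $|z|\le4B$.

*Proof.* We use the square root likelihood ratio, as in Zhang (2006). Let $h_j(\beta)=1-\sum_i\{p_{ji}(\beta)p_{ji}(\beta^*)\}^{1/2}$ and
$$F_k(\beta)=\tfrac12\{\ell_k(\beta)-\ell_k(\beta^*)\}+\sum_{j<k}h_j(\beta).$$
By (2.1), $e^{F_k(\beta)}$, stopped after the last failure, is a supermartingale given the covariates. Ville's inequality and a union bound give $F_k\le CD$ for all $k$ and all points of the net, with probability $1-1/n$. Moving to the nearest net point changes each of at most $n$ summands by $O(1/n)$, so the bound extends to $\mathcal B$.

For large $K_1$, this gives $\beta^*\in\mathcal C_k$. It also gives $\sum_{j<k}h_j(\beta)\le CD$ on $\mathcal C_k$, where $C$ now depends on $K_1$.

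Let $u=X^T(\beta-\beta^*)$. Then $p_{ji}(\beta)/p_{ji}(\beta^*)=e^{u_i-z_j}$ with $|u_i|,|z_j|\le4B$. The risk sets are nested, so for $j<k$,
$$2h_j(\beta)=\sum_{i\in R_j}p_{ji}(\beta^*)\{e^{(u_i-z_j)/2}-1\}^2\ge c\|u-z_j\|_{R_j}^2\ge c\min_z\|u-z\|_{R_k}^2 .$$
The minimum is attained at the mean of $u$ over $R_k$. It is at most $16B^2$, and at most $CD/(k-1)$ when $k\ge2$. ∎

**Lemma C.2.** Let Assumptions 2.1 and 2.2 hold. Let $\mathcal H$ be a family of at most $N$ vectors determined by $Z_1,\dots,Z_n$, and suppose $\epsilon_N=\{\log(Nn)/n\}^{1/2}\le c$. With probability $1-C/n$, the following holds for all $k\le M$ and all $f_0\in\mathcal H$ with entries in $[e^{-B-1},e^{B+1}]$. There is $\omega\in[0,1]^{R_k}$ such that
$$\langle\omega|A|\rangle_k\ge c_0/2,\qquad\langle\omega Af_0\rangle_k=0,\qquad|\langle\omega Af\rangle_k|\le C\epsilon_N\|f\|_{R_k}\ \text{ for all }f\in\mathcal H .$$

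*Proof.* We start from a version of the matching weights of Li and Greene (2013). With $0/0=0$, and either sign assigned to $A_i=0$, let
$$\omega_i^\circ(t)=\min\{\mu_+(t,Z_i),\mu_-(t,Z_i)\}\big/\mu_{\operatorname{sign}A_i}(t,Z_i).$$
Then $\mathbb E\{Y(t)\omega^\circ A\mid Z\}=0$. Since $\mu_\pm$ decrease in $t$, also $\mathbb E\{Y(t)\omega^\circ|A|\}\ge2c_0$.

Fix $t$ and condition on all $(Z_i,Y_i(t))$. For the subjects at risk, the variables $\omega_i^\circ A_i$ are independent, centered and bounded by one. Apply Hoeffding's inequality conditionally for the second bound below, and unconditionally for the first. Outside probability $C/n^2$, the risk set $R$ at time $t$ satisfies
$$\langle\omega^\circ|A|\rangle\ge c_0,\qquad|\langle\omega^\circ Af\rangle|\le2\epsilon_N\|f\|_R\ \text{ for all }f\in\mathcal H. \tag{C.1}$$

The indicator that (C.1) fails is a measurable function of $t$, the covariates and the $Y_i(t)$, so it is predictable. The total failure intensity is at most $ne^{2B}\lambda_0(t)$. Also $\int_0^1\lambda_0\le C$, because
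$$2c_0\le\mathbb P\{Y(1)=1\}\le\exp\Big(-e^{-2B}\int_0^1\lambda_0\Big).$$
Hence the expected number of failure times at which (C.1) fails is at most $C/n$.

At a failure time where (C.1) holds, let $S_\pm=\langle\omega^\circ A_\pm f_0\rangle_k$. Then $S_++S_-\ge c_0e^{-B-1}$ and $|S_+-S_-|\le C\epsilon_N$. Put
$$\omega_i=\omega_i^\circ\min(S_+,S_-)/S_{\operatorname{sign}A_i}.$$
This balances $f_0$ exactly, and $\|\omega-\omega^\circ\|_\infty\le C\epsilon_N$. The other two claims follow from (C.1). ∎

**Lemma C.3.** Suppose $d\ge\max(n,s^{2+\epsilon})$, $\mathbb E_0L_v=1$, and $0\le\chi(v,v')\le c|I(v,v')|\log(dn)/n$ for a small enough $c$. Then $P_0^n$ is within total variation $1/6$ of the average of the $P_v^n$, even if the $P_v$ are signed measures.

*Proof.* For independent uniform $v,v'$, the variable $|I(v,v')|$ is binomial $(s,1/p)$. The density of the average therefore has second moment
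$$\mathbb E\{1+\chi(v,v')\}^n\le\exp\{(d^{2c}-1)s/p\}.$$
Since $s/p\le2d^{-\epsilon/(2+\epsilon)}$, this is at most $e^{1/10}$ for small $c$. Finally, $\frac12(e^{1/10}-1)^{1/2}<1/6$. ∎

When $\theta^TZ$ is not bounded by a constant, $\rho g$ may exceed one, and (A.3) defines only a signed measure $P$ of total mass one. The last lemma repairs this.

**Lemma C.4** (Trimming). Under (2.2), suppose $g\le e^{\theta^TZ}$, $\|\theta\|_2^2\le n^{-c}$, and $\mathbb E\exp\{(u^TZ)^2/B^2\}\le3/2$ for unit $u$. Let $P'$ be $P$ conditioned on $|\theta^TZ|\le1$. For large $n$:

- $P'$ is a proportional hazards law with the same $(\alpha,\theta)$, and it satisfies the moment bound in Assumption 2.3.
- The total variation norms of $P-P'$ and $P^n-P'^n$ are $o(n^{-2})$.
- The overlap, the covariance of $X$ in operator norm, and $\mathbb P(\Delta=1)/\rho$ change by $o(1)$.

*Proof.* On the retained set, $\rho g\le e/10<1$, so (A.3) is a valid conditional law. Conditioning on an event in $Z$ changes neither the hazard nor $\mu_\pm$. The removed set has probability at most $2\exp(-n^c/B^2)$. The second moment of $g$ and the fourth moments of $u^TX$ are bounded, so the one-subject claims follow from the Cauchy–Schwarz inequality. For the products, use $\|P^n-P'^n\|\le(1+\|P-P'\|)^n-1$. ∎

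In all three applications, $g\le e^{\theta^TZ}$ by Jensen's inequality. The moment condition holds because $B\ge3$ and $Z$ is sub-Gaussian with variance proxy at most two.
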